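# Approximating Arbitrary Graphs under Monotone Topology Constraints: A Spectral Dichotomy

Claude

*Autonomous unpublished manuscript*

*Abstract*—Many graph algorithms require a specific topology, which raises the question of how much is lost by imposing one. We measure this loss in the Loewner order on generalized graph Laplacians. We show that every weighted graph is spectrally equivalent, within a factor $O(k^2)$, to a bipartite graph on the same vertices that has no cycle of length at most $k$ and whose vertices of degree three or more are at distance at least $k$ from each other. The factor does not depend on the number of vertices or on the weights, its order is optimal, and the graph can be found in deterministic polynomial time. This settles the question for every topology property defined by finitely many forbidden subgraphs: the property can represent all graphs with bounded distortion if and only if no forbidden subgraph is a disjoint union of subdivided stars. We also show that the distortion of $q$-partite graphs is $1+\Theta(1/q)$, and that for bipartite graphs it lies between $3$ and $3+2\sqrt2$.

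## I. INTRODUCTION

Weighted graphs enter signal processing and statistics mainly through their Laplacian quadratic forms. The form measures the smoothness of a signal and defines the graph frequencies. When it is read as a precision matrix, it also determines the variance of every linear statistic of an attractive Gaussian Markov random field (GMRF).

The graph that describes a dataset seldom has the topology that an application needs. For example, the two-channel filter banks of [2] require a bipartite graph. Pavez, Egilmez and Ortega [1] therefore proposed to fit a generalized graph Laplacian (GGL) within a *monotone* family, that is, one closed under edge deletion. Their bound compares the fitted matrix with the best member of the family. It leaves open whether that best member is any good, and for which families it is.

In this paper we study this question for the graph modification setting of [1, Section III-C], and we require accuracy on every signal at once.

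**Problem 1.** Given a monotone family $\mathcal F$, determine its *distortion* $\kappa(\mathcal F)\in[1,\infty]$. This is the infimum of the numbers $\kappa$ such that every positive definite GGL $\mathbf L$, of any size, admits a GGL $\mathbf L'$ with
$$\mathbf L\preceq\mathbf L'\preceq\kappa\mathbf L,\qquad \mathcal G(\mathbf L')\in\mathcal F .$$

Such an $\mathbf L'$ reproduces all smoothness values, frequencies and variances within the factor $\kappa$. No vertices may be added. New edges are allowed, and they are necessary: every reweighted bipartite subgraph of an odd $n$-cycle has distortion $\Omega(n)$.

First, we prove that graphs that look locally like subdivided stars already approximate all graphs (Theorem 1). We also show that the trade-off between locality and distortion is optimal (Theorem 2).

Second, we decide exactly which families with finitely many forbidden subgraphs have finite distortion (Theorem 3). Forbidding short cycles, a fixed biclique, or adjacent vertices of high degree costs a constant factor. Forbidding high degrees or long paths costs an unbounded factor.

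Finally, we find the order of $\kappa-1$ for $q$-partite graphs (Theorem 4). This gives a bound on the likelihood cost of that constraint for arbitrary data. Table I summarizes the results.

| Family | Distortion | Result |
|---|---|---|
| bipartite and $k$-spaced (Definition 1) | $\Theta(k^2)$ | Theorems 1, 2 |
| girth at least $g$ | $O(g^2)$ and $\Omega(g^2/\log^2g)$ | Theorems 1, 2 |
| finitely many forbidden subgraphs | finite iff none is a spider forest | Theorem 3 |
| bipartite | between $3$ and $3+2\sqrt2$ | Theorem 4 |
| $q$-partite | $1+\Theta(1/q)$ | Theorem 4 |
| acyclic | infinite | Theorem 2 |

TABLE I: Distortion of monotone graph families.

Section II reviews earlier work, and Section III gives the notation and the algorithm. Sections IV and V contain the analysis. Section VI treats specific families, and Section VII concludes.

## II. RELATED WORK

### A. Graphs with topology constraints

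The method of [1] selects a maximum weight subgraph of the similarity graph and then refits its weights. Bipartite approximations for filter banks have been built from colorings [2] and from a Kullback–Leibler criterion [3]. These methods do not come with a distortion bound that is valid for all graphs.

### B. Spectral sparsification

Spectral approximation was introduced in [4], with the number of edges as the constraint. Distortion $1+\varepsilon$ is possible with $O(n/\varepsilon^2)$ edges [5], and this was transferred to attractive GMRFs in [8].

The results closest to ours concern ultrasparsifiers. With $n+O(n/k)$ edges, one can achieve distortion $k\,\tilde O(\log n)$ [6] or $k^2$ [7]. A global edge count does not exclude any fixed subgraph. Theorem 1 has the same order of distortion as [7] while prescribing the topology around every vertex. In exchange, its output is not a subgraph of its input.

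### C. Techniques

Our main external tool is the solution of the Kadison–Singer problem [9], in the algorithmic form of [10]. Its use for sparsification by repeated halving (Lemma 2) is known; see [11]. Processing weight classes in order goes back to [13], clustering for preconditioners appears in [14], and bounding an edge by a path is standard in support theory [15]. Theorem 4 uses the higher rank version of [9] due to Cohen and Brändén, as presented in [12]. The new ingredients are the constructions of Section IV.

## III. PRELIMINARIES AND PROBLEM STATEMENT

### A. Graph theoretic background

A GGL is a symmetric matrix with nonpositive off-diagonal entries, and $\mathcal G(\mathbf L)$ is its off-diagonal support. We identify a weighted graph $G$ with its combinatorial Laplacian $\mathbf L_G$ and with the form
$$G(\mathbf u)=\sum_{e=(a,b)}w_e(u_a-u_b)^2 .$$
Parallel edges are allowed and loops are discarded. We write $G\lesssim H$ if $G\preceq CH$ for an absolute constant $C$, and $G\asymp H$ if this holds in both directions. An oriented edge goes from its *tail* to its *head*. The total weights entering and leaving $v$ are $\mathrm{in}(v)$ and $\mathrm{out}(v)$.

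**Definition 1.** A *branch vertex* is a vertex with at least three neighbors. A graph is *$k$-spaced* if all its cycles are longer than $k$ and any two branch vertices are at distance at least $k$.

**Definition 2.** A *spider* is a tree with at most one branch vertex. A *spider forest* is a disjoint union of spiders.

### B. Analysis of Problem 1

**Proposition 1.** *The value of $\kappa(\mathcal F)$ is unchanged if $\mathbf L$ and $\mathbf L'$ range over combinatorial Laplacians.*

*Proof.* A positive definite GGL has an entrywise nonnegative inverse, so $\mathbf D=\operatorname{diag}(\mathbf L^{-1}\mathbf 1)$ is positive definite. Comparing row sums gives $\mathbf{DLD}=\mathbf D+\mathbf L_G$ for a weighted graph $G$. If $G\preceq H\preceq\kappa G$, then $\mathbf L'=\mathbf D^{-1}(\mathbf D+\mathbf L_H)\mathbf D^{-1}$ has the topology of $H$ and satisfies $\mathbf L\preceq\mathbf L'\preceq\kappa\mathbf L$.

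Conversely, approximate $\mathbf L_G+\eta\mathbf I$ and take a subsequential limit as $\eta\to0$. The limit annihilates $\mathbf 1$, so it is a combinatorial Laplacian. Its graph is in $\mathcal F$ by monotonicity. $\square$

### C. Basic operations

**Lemma 1** (Moving endpoints). *Let $Y'$ be obtained from $Y$ by splitting edges into parallel edges and moving each edge $(a,b)$ to some $(a',b')$. Define the cost of the move as*
$$\sum_e w_e\big[(u_a-u_{a'})^2+(u_b-u_{b'})^2\big].$$
*If the cost is $\lesssim B$ for a graph $B$, then $B+Y\asymp B+Y'$.*

*Proof.* Apply $(x+y+z)^2\le3(x^2+y^2+z^2)$ to each edge, in both directions. $\square$

For an edge $e=(a,b)$ of $G$, let
$$\mathbf A_e=w_e\mathbf L_G^{\dagger/2}(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^T\mathbf L_G^{\dagger/2}.$$
Then $\sum_e\mathbf A_e\preceq\mathbf I$. The sum over the edges inside a nonempty vertex set $S$ has rank less than $|S|$.

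**Lemma 2** (Bounded out-degree). *Let $\Delta=3\cdot2^{14}$. Every $G$ has a reweighted subgraph $G'$ with $\frac12G\preceq G'\preceq\frac32G$, together with an orientation in which at most $\Delta$ edges leave each vertex. Both can be found in deterministic polynomial time.*

*Proof.* See Appendix A. $\square$

### D. Proposed algorithm

Subdividing an edge requires spare vertices that are spectrally close to one of its endpoints. Algorithm 1 collects such vertices into paths. Some paths carry much weight but have few vertices, so their outgoing edges are transferred to other paths.

---

**Algorithm 1** Approximation by a bipartite $k$-spaced graph

**Require:** a connected weighted graph $G$ and an integer $k\ge1$.

1. Initialization: apply Lemma 2 and round the weights down to powers of $\Lambda=2^{20}$. Set $K=240\Delta^2k$.
2. Clustering: arrange the vertices into weighted paths (Lemma 3).
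3. Teeth: choose centers and create pendant paths of length $k$ (Lemma 4).
4. Reduction: contract each cluster to its center and reroute the contracted graph (Lemma 5).
5. Output: attach the rerouted edges to the tips of the teeth, and add the clusters with their weights multiplied by $K^2$.

---

## IV. ANALYSIS OF THE MAIN STEPS

Throughout this section, $G$ is the oriented graph produced by the initialization.

### A. Clustering into paths

The *scales* are the powers of $\Lambda$ from the smallest edge weight up to the first power $s_0$ that exceeds the total weight. Let $G_s$ and $G_{\ge s}$ consist of the edges of weight $s$ and of weight at least $s$, respectively. The *mass* of a vertex set $P$ at scale $s$ is
$$\mu_s(P)=|P|+\frac1s\sum\{w_e:\ \text{head}(e)\in P,\ w_e\le s\}.$$
Note that $|P|\le\mu_s(P)\le\Lambda\mu_{\Lambda s}(P)$.

We build a weighted forest $F$, whose edges we call *links*. A link $\ell$ has a weight $1/r_\ell$ and a birth scale $t_\ell$. The spanning forest $F_s$ consists of the links with $t_\ell\ge s$. In $F_s$, a link has length
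$$\operatorname{len}_s(\ell)=r_\ell\sqrt{t_\ell/s}.$$

**Lemma 3.** *One can construct $F\preceq4G$ in polynomial time so that the components of every $F_s$ are paths. Each path has a first and a last vertex, and is of one of two types.*

- *A **free** path $P$ has the vertex set of a component of $G_{\ge s}$. It satisfies $\mu_s(P)<K$ and $\operatorname{len}_s(P)\le20|P|/s$.*
- *A **fixed** path $P$ satisfies $\operatorname{len}_s(P)\le20K/s$. Either it is a **core** created at scale $s$, with $|P|<5K$ and $K\le\mu_s(P)\le3\Lambda K$, or it is a fixed path of $F_{\Lambda s}$ followed by a possibly empty **extension** of mass $\mu_s<K$.*

*The cores and extensions of scale $s$ consist of vertices that were on free paths at scale $\Lambda s$.*

*Proof.* At scale $s_0$, every vertex is a free path. Suppose that $F_{\Lambda s}$ has been built. Since $20/\sqrt\Lambda<1/3$, its paths satisfy
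$$\operatorname{len}_s(P)\le\frac{|P|}{3s}\ \ \text{(free)},\qquad \operatorname{len}_s(P)\le\frac K{3s}\ \ \text{(all)}.\tag{1}$$

Give the edges of $G_s$ length $1/s$. Add a maximal set of them to $F_{\Lambda s}$ such that the result is a forest with at most one fixed path in each tree. By maximality, a tree without a fixed path spans a component of $G_{\ge s}$. These trees are auxiliary, and we treat each tree $T$ separately.

*Cutting.* Root $T$ at the last vertex of its fixed path, or anywhere if it has none. The *top* of a free path $P$ is its vertex closest to the root. Place the mass $\mu_s(P)<\Lambda K$ at the top.

While some vertex has mass at least $K$ strictly below it, choose a lowest such vertex $x$. Remove the branches below $x$ one at a time, until the removed mass reaches $K$. These branches, together with $x$, form a *piece*. The piece *owns* the free paths whose tops it removed.

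One branch accounts for mass less than $(\Lambda+1)K$, and for paths with fewer than $2K$ vertices in total. Hence a piece owns mass in $[K,(\Lambda+2)K)$ and fewer than $3K$ vertices.

The remainder $T_0$ is also a piece, and it owns the remaining free paths. It has mass less than $K$ strictly below the root. There are three cases.

1. If $T$ contains a fixed path, then $T_0$ will give its extension, and the other pieces will give cores.
2. If $T$ has no fixed path and $\mu_s(T)<K$, then $T_0=T$ will give a free path.
3. Otherwise, merge $T_0$ with the last piece removed, if there is one. All pieces will give cores.

The stated bounds on masses and sizes hold in each case, and the pieces are edge-disjoint subtrees of $T$.

Every edge of a piece is of one of three kinds: a link of an owned path, an edge of $G_s$ whose lower end is the top of an owned path, or a link of the path through the highest vertex of the piece. By (1), a piece that owns $m$ vertices has length at most
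$$\frac{m}{3s}+\frac ms+\frac K{3s}.\tag{2}$$
The last term is absent in case 2.

*Linking.* List the owned paths $P_1,P_2,\dots$ in the order in which a depth-first traversal of the piece meets their tops. Join the last vertex of $P_i$ to the first vertex of $P_{i+1}$ by a new link $\ell$ with $t_\ell=s$.

The *route* of $\ell$ follows $P_i$ to its top, then the traversal to the top of $P_{i+1}$, and then $P_{i+1}$ to its first vertex. Let $r_\ell$ be the length of this route, counted with multiplicity. For an extension, also join the root to the first vertex of $P_1$ in the same way.

The routes use each edge of a piece at most twice through the traversal, and each link of an owned path at most once more. By (1) and (2), the owned paths and the new links have total length at most $(10m+2K)/(3s)$, and at most $10m/(3s)$ in case 2. This proves the length bounds, since $m<5K$ for a core and $m<K$ for an extension.

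*Domination.* Let $N_s$ be the graph of the links born at scale $s$. By Cauchy–Schwarz, a new link $\ell=(a,b)$ satisfies
$$\frac{(u_a-u_b)^2}{r_\ell}\le\sum_{(i,j)\in\text{route}}\frac{(u_i-u_j)^2}{\operatorname{len}_s(i,j)}.$$
Each edge is used at most three times, so
$$N_s\preceq3G_s+3\sum_{t>s}\sqrt{s/t}\,N_t.$$
Summing over $s$ gives $F\preceq3G+\frac3{1023}F$, and hence $F\preceq4G$. $\square$

### B. Centers and teeth

Call a core *long* if it has at least $K/(10\Delta)=24\Delta k$ vertices, and *short* otherwise. With $P$ ranging over the components of $F_s$, define
$$\Psi(\mathbf u)=\sum_s\sum_{P}Ks\max_{a,b\in P}(u_a-u_b)^2 .$$

**Lemma 4.** *One can choose a **center** in every core and modify $F$ into a forest $F'$ with the following properties.*

1. *A fixed path with a short core is unchanged, and its center is its first vertex.*
2. *A fixed path with a long core becomes a tree on the same vertices, in which the center and the branch vertices are pairwise at distance at least $k$. This tree has $2\Delta$ disjoint pendant paths of $k$ edges, called **teeth**. They avoid the center, and their tips lie in the core at odd distance from the center.*
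3. *The graph $B=K^2F'$ satisfies $\Psi\le41B$ and $B\preceq8K^2G$.*

*Proof.* Starting from the first vertex of a long core, alternately mark a gap of $k+1$ links and a window of $2k+1$ links, $4\Delta$ times.

In each window choose a link $\ell$ of smallest birth scale. One side of $\ell$ contains at least $k$ links of the window. Write $\ell=(b,c)$ with $b$ on that side, and let $a$ be the vertex $k$ links beyond $b$. Replace $\ell$ by $\ell'=(a,c)$. Set $t_{\ell'}=t_\ell$, and let $r_{\ell'}$ be the sum of $r_f$ over the links $f$ between $a$ and $c$. The segment from $a$ to $b$ is now a tooth with tip $b$.

At least $2\Delta$ of the tips have distances of equal parity from the first vertex. Take the first or the second vertex as the center, so that these distances are odd. The gaps provide the required spacing.

By Cauchy–Schwarz, $F'\preceq2F\preceq8G$.

If a component $P$ of $F_s$ contains $\ell$, then it contains the whole window, by the choice of $\ell$. Moreover, $\operatorname{len}_s(\ell')$ is at most the length of the segment from $a$ to $c$. Hence every $P$ spans a subtree of $F'$ whose links have birth scale at least $s$ and whose length is at most $40K/s$. A second application of Cauchy–Schwarz gives
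$$Ks\max_{a,b\in P}(u_a-u_b)^2\le40K^2\sum_{\ell=(i,j)\subset P}\sqrt{s/t_\ell}\;\frac{(u_i-u_j)^2}{r_\ell}.$$
Summing over $P$ and then over the scales proves $\Psi\le41B$. $\square$

### C. Rerouting the contracted graph

The centers of short cores have no teeth. The next lemma removes their need for any.

**Lemma 5.** *Let $\Gamma_0$ be an oriented weighted graph on a disjoint union $R\cup U$. Suppose that $\mathrm{in}(v)>0$ and $\mathrm{in}(v)\ge4\,\mathrm{out}(v)$ for all $v\in U$. Then one can find in polynomial time an oriented graph $\Gamma\asymp\Gamma_0$ in which*

- *at most $2\Delta$ edges leave each vertex of $R$, and*
- *each vertex of $U$ either has no outgoing edge, or is **pendant**: it has exactly one edge, which is directed to a vertex of $R$.*

*Proof.* We first make $U$ an independent set. From $v\in U$, step to the tail of an incoming edge chosen with probability proportional to its weight. Continue until the walk reaches $R$.

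The transition matrix $\mathbf P$ restricted to $U$ satisfies
$$\sum_{v\in U}\mathrm{in}(v)P_{va}\le\mathrm{out}(a)\le\tfrac14\mathrm{in}(a),\qquad a\in U.\tag{3}$$
Thus the walk terminates almost surely. Let $X_1$ be its first step and $X$ its endpoint, and put
$$\alpha=\sum_{v\in U}\mathrm{in}(v)\,\mathbb E_v(u_v-u_X)^2,\qquad\beta=\sum_{v\in U}\mathrm{in}(v)\,\mathbb E_v(u_v-u_{X_1})^2 .$$
Here $\beta$ is the form of the edges with head in $U$. Likewise, $\alpha$ is the form of a graph between $U$ and $R$, whose weights are found by solving a linear system.

By the Markov property and (3),
$$\sum_{v\in U}\mathrm{in}(v)\,\mathbb E_v(u_{X_1}-u_X)^2\le\alpha/4 .$$
The triangle inequality in $L^2$ gives $|\sqrt\alpha-\sqrt\beta|\le\sqrt\alpha/2$, so $\alpha\asymp\beta$. Replacing $\beta$ by $\alpha$ makes $U$ independent.

Now apply Lemma 2 and use its orientation. The stars at the vertices of $U$ are edge-disjoint. For each $v\in U$ with $\mathrm{out}(v)>0$, proceed as follows.

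- If $\mathrm{in}(v)\le\mathrm{out}(v)$, the heaviest outgoing edge $(v,a)$ carries at least a fraction $1/(2\Delta)$ of the weight at $v$. Keep this edge, and move the endpoint $v$ of all other edges to $a$. The cost is at most $2\Delta$ times the form of the kept edge.
- If $\mathrm{in}(v)>\mathrm{out}(v)$, keep the incoming edges. Split every outgoing edge, and move its endpoint $v$ to the tails of the incoming edges in proportion to their weights. The cost is at most the form of the kept edges.

By Lemma 1, the result is $\asymp\Gamma_0$. All moved edges now lie inside $R$. Finally, apply Lemma 2 to the subgraph induced on $R$. Each vertex of $R$ then has at most $\Delta$ outgoing edges into $R$ and at most $\Delta$ into $U$. $\square$

## V. ANALYSIS OF ALGORITHM 1

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every integer $k\ge1$ and every positive definite GGL $\mathbf L$, there is a GGL $\mathbf L'$ such that*

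- *$\mathcal G(\mathbf L')$ is bipartite, is $k$-spaced, and has the same connected components as $\mathcal G(\mathbf L)$, and*
- *$\mathbf L\preceq\mathbf L'\preceq Ck^2\,\mathbf L$.*

*For rational input, $\mathbf L'$ can be computed in deterministic polynomial time. The same holds for combinatorial Laplacians.*

*Proof.* By the proof of Proposition 1, it suffices to treat a weighted graph $G$, one component at a time. The initialization loses an absolute constant factor, so we take $G$ as in Section IV.

*Contraction.* Call an edge of weight $s$ *internal* if it lies within a free path of $F_s$, and *external* otherwise. The edges of weight $s$ within one such path have total weight less than $Ks$. Hence the form of all internal edges is at most $\Psi$.

Both endpoints of an external edge of weight $w$ lie on fixed paths of $F_w$. Therefore, if $A$ is a core or an extension of scale $s$, the external edges meeting $A$ have weights at most $s$. By Lemma 3 and the out-degree bound,
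$$\sum_{\text{head}(e)\in A}w_e\le3\Lambda Ks,\qquad\sum_{\text{tail}(e)\in A}w_e\le\Delta|A|s\le5\Delta Ks,\tag{4}$$
where both sums are over external edges.

Move each endpoint of every external edge to the center of its fixed path. Call the resulting graph on the centers $\Gamma_0$. Since $A$ and its center lie in one component of $F_s$, (4) shows that the cost is $\lesssim\Psi$. Lemmas 1 and 4 give
$$B+G\asymp B+\Gamma_0.\tag{5}$$
Summing (4) over the scales also shows that a center whose core has scale $\sigma$ has weighted degree $O(K\sigma)$ in $\Gamma_0$.

*Rerouting.* Let $R$ and $U$ be the sets of centers of long and of short cores. Consider $v\in U$, with a core of scale $\sigma$. By (4), the external edges with tail on the fixed path of $v$ have total weight
$$W\le\Delta\Big(\frac{K\sigma}{10\Delta}+\frac{K\sigma}{\Lambda-1}\Big)\le\frac{K\sigma}5 .$$
The core has mass at least $K$ and fewer than $K/10$ vertices. It therefore receives weight at least $0.9K\sigma$ from edges of weight at most $\sigma$, and all these edges are external.

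Let $W_0\le W$ be the weight of the edges that become loops at $v$. Then, in $\Gamma_0$,
$$\mathrm{in}(v)\ge0.9K\sigma-W_0>4(W-W_0)=4\,\mathrm{out}(v).$$
So Lemma 5 applies and gives $\Gamma\asymp\Gamma_0$. Evaluating both forms on indicator vectors shows that the degree bound $O(K\sigma)$ holds in $\Gamma$ too.

*Output.* For each $z\in R$, move the tails of its at most $2\Delta$ outgoing edges to the tips of distinct teeth. Call the result $\Gamma'$, and let $H=B+\Gamma'$. The tips lie in the core of $z$, so the degree bound shows that the cost is $\lesssim\Psi$. With (5) and Lemma 4, we obtain
$$H\asymp B+G,\qquad G\preceq B+G\preceq(1+8K^2)G .$$
After rescaling $H$, this gives $G\preceq H\preceq Ck^2G$. In particular, $H$ is connected.

*Topology.* A pendant center and its path form a pendant path of $H$. Every other edge of $\Gamma'$ joins a tip to a center that is not pendant, and each tip is used at most once.

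Color each tree of $F'$ by the parity of the distance to its center, and reverse the colors on the trees with pendant centers. Since the tips have odd parity, this is a proper 2-coloring of $H$.

A cycle, or a path between two branch vertices, that uses an edge of $\Gamma'$ must traverse an entire tooth as well. Its length therefore exceeds $k$. Every branch vertex of $H$ is a center or a branch vertex of $F'$, so a path between two of them inside $F'$ has length at least $k$ by Lemma 4. Thus $H$ is $k$-spaced.

If no core is ever created, then $H=B$ is a single path and the same conclusions hold. The number of scales is polynomial in the input length, and each step takes polynomial time. $\square$

The quadratic dependence on $k$ cannot be improved, even if the output need not be bipartite.

**Theorem 2.** *The $k$-spaced graphs have distortion $\Omega(k^2)$, and the graphs of girth at least $g$ have distortion $\Omega(g^2/\log^2g)$. Forests on $n$ vertices have distortion at least $(n-1)/2$.*

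*Proof.* Let $G$ be the complete graph with weights $1/n$, so that $G(\mathbf u)=\sum_i(u_i-\bar u)^2$. If $G\preceq H\preceq\kappa G$, then $H$ is connected and all its weighted degrees are at most $\kappa$.

Suppose that $H$ is a tree, and remove a centroid. Each remaining component $A$ has at most $n/2$ vertices. Its edge to the centroid therefore has weight at least $G(\mathbf 1_A)\ge|A|/2$. Summing over $A$ gives $\kappa\ge(n-1)/2$.

Otherwise, delete leaves repeatedly to obtain a nonempty graph $H_2$ of minimum degree at least two. Suppose that $H_2$ contains a path $x_1,\dots,x_p$ of vertices of degree two. Set $u_{x_i}=\min(i,p+1-i)$, set $\mathbf u=0$ on the rest of $H_2$, and extend $\mathbf u$ constantly along the deleted trees. Then $H(\mathbf u)\le\kappa(p+1)$, while $G(\mathbf u)=\Omega(p^3)$ for $p\ge3$. Hence $\kappa=\Omega(p^2)$.

If $H$ is $k$-spaced, we can take $p\ge k-1$, and the choice $n=k^2$ covers the tree case.

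For girth $g$, take $n=g^2$. Either $H_2$ is a cycle, or suppressing its vertices of degree two leaves a multigraph of minimum degree at least three. Such a multigraph has a cycle with $O(\log n)$ edges. In both cases we can take $p=\Omega(g/\log g)$ for large $g$. $\square$

## VI. MONOTONE GRAPH FAMILIES

### A. Families with forbidden subgraphs

**Theorem 3** (Dichotomy). *Let $\mathcal F$ consist of the graphs that contain none of $\Phi_1,\dots,\Phi_r$ as a subgraph, where each $\Phi_i$ has at most $h$ vertices.*

- *If no $\Phi_i$ is a spider forest, then $\kappa(\mathcal F)\le Ch^2$. The approximations can be chosen bipartite and computed in polynomial time.*
- *If some $\Phi_i$ is a spider forest, then $\kappa(\mathcal F)=\infty$.*

*Proof.* A graph that is not a spider forest contains a cycle, or two branch vertices in one component. If it has at most $h$ vertices, it is not a subgraph of any $h$-spaced graph. The first statement therefore follows from Theorem 1 with $k=h$. The second is proved in Appendix B. $\square$

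The list must be finite. Forbidding all cycles excludes no spider forest, but it gives infinite distortion by Theorem 2.

### B. Bipartite and $q$-partite graphs

When only the number of parts is constrained, the constants are small.

**Theorem 4.** *Let $\kappa_q$ be the distortion of the $q$-partite graphs, and let $\gamma=3+2\sqrt2<6$.*

1. *$\kappa_q\ge(q+1)/(q-1)$ for every $q\ge2$.*
2. *$\kappa_2\le\gamma$, and a greedy algorithm attains this bound.*
3. *Every weighted graph $G$ has a $q$-coloring whose monochromatic edges form a graph $M\preceq(\gamma/q)\,G$.*

*Consequently, $\kappa_q=1+\Theta(1/q)$.*

*Proof.* (1) Let $G$ be the complete graph on $n=q+1$ vertices with weights $1/n$. A $q$-partite graph $H$ misses some edge $(a,b)$. If $G\preceq H\preceq\kappa G$, then
$$2\le H(\mathbf e_a-\mathbf e_b)=H(\mathbf e_a+\mathbf e_b)\le\kappa(2-4/n).$$

(2) Color the vertices one at a time, so that at least half of the weight from each vertex to earlier vertices is cut. Write $G=Y+M$, where $Y$ is the cut.

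Split each monochromatic edge, and move its later endpoint $v$ to the earlier neighbors of $v$ of the opposite color, in proportion to their weights. The resulting graph $M'$ crosses the cut, and the cost is at most $Y$. The triangle inequality gives $|\sqrt{M'}-\sqrt M|\le\sqrt Y$ at every $\mathbf u$.

Let $H=2Y+M'$. Then
$$H\le M+3Y+2\sqrt{MY}\le(2+\sqrt2)G .$$
Where $M\ge Y$, we have $H\ge M+3Y-2\sqrt{MY}\ge(2-\sqrt2)G$. Where $M<Y$, we have $H\ge2Y\ge G$. The ratio of the two constants is $\gamma$.

(3) For positive semidefinite matrices $\mathbf X_i$, let $\rho[\mathbf X_1,\dots,\mathbf X_n]$ be the largest root of their mixed characteristic polynomial. It is positively homogeneous and has the following properties [9], [12, Section 2].

- If one argument is random with finite support, then some outcome gives a value of $\rho$ no larger than its mean matrix gives.
- If $\sum_i\mathbf X_i\preceq\mathbf I$ and $\operatorname{tr}\mathbf X_i\le\varepsilon$ for all $i$, then $\rho\le(1+\sqrt\varepsilon)^2$.
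- $\|\sum_i\mathbf X_i\|\le\rho$.

The edges inside any nonempty vertex set $S$ satisfy $\sum_e\operatorname{tr}\mathbf A_e<|S|$. By repeatedly removing a vertex of least incident trace, we can order the vertices so that $\operatorname{tr}\mathbf B_i\le2$ for all $i$. Here $\mathbf B_i$ is the sum of $\mathbf A_e$ over the edges from $i$ to earlier vertices. Hence
$$\rho[\mathbf B_1/q,\dots,\mathbf B_n/q]\le(1+\sqrt2)^2/q=\gamma/q .$$

Color the vertices in this order. Whatever the earlier colors are, a uniformly random color at $i$ makes the monochromatic part of $\mathbf B_i$ have mean $\mathbf B_i/q$. So for some color, replacing the $i$-th argument by this part does not increase $\rho$. After $n$ steps, the third property gives $M\preceq(\gamma/q)G$.

Deleting $M$ gives $\kappa_q\le(1-\gamma/q)^{-1}$ for $q\ge6$. For smaller $q$, use $\kappa_q\le\kappa_2$. $\square$

Part 3 only deletes edges, so it also applies to the objective $\mathcal J(\mathbf L)=-\log\det\mathbf L+\operatorname{tr}(\mathbf{SL})$ of [1].

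**Corollary 1.** *Let $\mathbf S$ be any $n\times n$ similarity matrix for which $\mathcal J$ has a minimizer $\hat{\mathbf L}$ among positive definite GGLs. For $q\ge12$, the $q$-partite constraint increases the minimum by at most $34n/q^2$.*

*Proof.* Part 3 and the scaling in Proposition 1 give a $q$-partite GGL $\mathbf L'$ with $(1-\gamma/q)\hat{\mathbf L}\preceq\mathbf L'\preceq\hat{\mathbf L}$, whose support lies within that of $\hat{\mathbf L}$. The optimality conditions give $\hat{\mathbf L}^{-1}=\mathbf S$ on this support. If $\lambda_i$ are the eigenvalues of $\hat{\mathbf L}^{-1}\mathbf L'$, then
$$\mathcal J(\mathbf L')-\mathcal J(\hat{\mathbf L})=\sum_i(\lambda_i-1-\log\lambda_i)\le n(\gamma/q)^2\le 34n/q^2.\qquad\square$$

## VII. CONCLUSION

We have determined which topology constraints with finitely many forbidden subgraphs can be imposed on an arbitrary graph at bounded spectral cost. Spider forests are the only obstruction. Every other such constraint can be met by one construction, with bipartite output and without changing the connected components.

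The constant in Theorem 1 is very large, and we have not optimized it. The proof of part 3 of Theorem 4 does not give an efficient algorithm. The exact value of $\kappa_2$ and the logarithmic gap for girth remain open.

## APPENDIX

### A. Proof of Lemma 2

We use the following theorem of [10]. Given rational Hermitian matrices $\mathbf H_i$ of rank at most one, a deterministic polynomial time algorithm finds signs $\xi_i$ with
$$\Big\|\sum_i\xi_i\mathbf H_i\Big\|\le13\Big\|\sum_i\mathbf H_i^2\Big\|^{1/2}.$$

As the weights change, keep the matrices $\mathbf A_e$ normalized by the original $\mathbf L_G$. Let $\varepsilon_j=2^{-14-j}$, and choose $J\ge0$ such that $\operatorname{tr}\mathbf A_e>\varepsilon_J/2$ for all $e$.

For $j=J,\dots,0$, apply the theorem to the edges with $\operatorname{tr}\mathbf A_e\le\varepsilon_j$. Double the weights of the positive edges and delete the negative ones. After this round, all remaining traces exceed $\varepsilon_j$.

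We have $\mathbf A_e^2=(\operatorname{tr}\mathbf A_e)\mathbf A_e$. As long as $\|\sum_e\mathbf A_e\|\le3/2$, round $j$ therefore changes the sum by at most $16\sqrt{\varepsilon_j}$ in norm. These errors total less than $0.43$. So the bound $3/2$ holds throughout, and $\frac12G\preceq G'\preceq\frac32G$. The slack allows the normalization to be replaced by a rational one that is accurate to one percent.

The edges of $G'$ inside a set $S$ have total trace at most $\frac32|S|$, so there are at most $\frac32\cdot2^{14}|S|$ of them. Every induced subgraph therefore has a vertex with at most $\Delta$ incident edges. Remove such vertices one at a time, and orient their edges outward. $\square$

### B. Proof of the second part of Theorem 3

Fix $\kappa$ and an integer $m>2\kappa h^2$. Let $G$ be the spider with unit weights, central vertex $o$, and $m$ legs of $p$ vertices each. We claim that, for large $p$, every $H$ with $G\preceq H\preceq\kappa G$ contains a spider with $h$ legs of $h$ vertices each.

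The claim suffices. An approximation of $h$ disjoint copies of $G$ has no edges between the copies, so it contains $h$ disjoint such spiders. It thus contains every spider forest on at most $h$ vertices.

Indicator vectors give the following facts about $H$.

- The weighted degree of $o$ is at most $\kappa m$, and every other weighted degree is at most $2\kappa$.
- A set that avoids $o$ and meets $j$ legs of $G$ has boundary weight at least $j$.

Suppose that the claim fails. Take a maximal collection of disjoint $h$-vertex paths in $H-o$ that start at neighbors of $o$. Its vertex set $X$ has fewer than $h^2$ elements. Call a component of $H-o-X$ *near* if it contains a neighbor of $o$, and *far* otherwise.

In each near component, take a depth-first search tree rooted at a neighbor of $o$. By maximality, this tree has fewer than $h$ levels. Let $n_j$ be the total number of vertices at level $j$ in all these trees.

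The subtrees rooted at level $j$ are disjoint, and each has boundary weight at least one. Their boundary edges lead to ancestors, to $X$, or to $o$. With $W=2\kappa h^2+\kappa m$, it follows that
$$n_1\le W,\qquad n_{j+1}\le2\kappa h\,n_j+W .$$
So the near components contain at most $N$ vertices, where $N$ does not depend on $p$.

The union of the far components has boundary edges only to $X$. It therefore meets at most $2\kappa h^2<m$ legs of $G$. Hence some leg lies entirely in $X$ and the near components, which gives $p\le N+h^2$. This is false for large $p$. $\square$
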